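\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Predictive Energy Differencing Attains the Minimax Rate of
Noncoherent Over-the-Air Federated Learning up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noncoherent over-the-air federated learning aggregates updates through received energies and needs no instantaneous channel-state information. Its fading noise, however, does not average out over clients. The known smooth nonconvex guarantees for energy-based aggregation, including that of Chen and Bozorgasl for resource-element energy difference (REED), remain of order $T^{-1/2}$ after $T$ rounds however large the number $K$ of clients is.

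We apply REED to the residual of a leaky gradient predictor. With the same assumptions, resource elements, gradient budget, and per-round energy constraint, the expected squared gradient norm becomes $O((KT)^{-1/2}+T^{-2/3})$, uniformly in $K$. The leading term is that of an ideal uplink and involves neither the signal-to-noise ratio nor the data heterogeneity. One resource-element pair per coordinate is enough.

In high dimension, no protocol on this channel improves the rate by more than a logarithmic factor. For large networks, we also determine the value of $M$-fold chip diversity: it reduces the heterogeneity part of the $T^{-2/3}$ term by $M^{2/3}$ and the sampling part by $M^{1/3}$, and both exponents are optimal.
\end{abstract}

\section{Introduction}

In over-the-air federated learning (OTA-FL), clients transmit simultaneously and the wireless channel adds their updates. Coherent implementations need accurate phase alignment and channel-state information (CSI). Noncoherent implementations avoid both by encoding values in transmit energies~\cite{Goldenbaum,Michelusi}. The price is that, under Rayleigh fading, the standard deviation of a received energy equals its mean regardless of how many clients contribute.

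This price is visible in the nonconvex convergence theory. Chen and Bozorgasl~\cite{REED} introduced resource-element energy difference (REED) and analyzed it within FedAvg. Let $L$ be the smoothness constant, $\Delta$ the initial objective gap, $G$ the gradient bound, and $M$ the number of chip pairs per coordinate. For every stepsize, signal-to-noise ratio (SNR), and number $K$ of clients, the bound in their Theorem~1 is at least $G\sqrt{L\Delta/(MT)}$ after $T$ rounds. The bounds for NCAirFL~\cite{NCAirFL} and its recent extension~\cite{Wen26}, which also cover partial participation, are likewise at least $G\sqrt{L\Delta/T}$. An ideal uplink would give order $(KT)^{-1/2}$, known as linear speedup.

On digital links, compression noise can be suppressed by sending gradient differences~\cite{DIANA,MARINA} or by spending several rounds on each step~\cite{Huang}. These methods rely on each client knowing what the server received from it, or on occasional exact transmissions. REED offers neither, so channel errors accumulate when differences are summed. Existing converses concern oracle access~\cite{Carmon,Arjevani}, worst-case compressors~\cite{Huang}, or convex problems over multiple-access channels~\cite{Jha}, and do not say how much of the loss is inherent.

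This paper determines that loss up to logarithmic factors. We make three contributions.
\begin{itemize}
\item \emph{A faster rate under the assumptions of~\cite{REED}.} With $Q$ stochastic gradients of variance $\sigma_g^2$ per client and round, our scheme, predictive REED, attains
\[
O\bigg(\sqrt{\frac{L\Delta\sigma_g^2}{KQT}}
+\Big(\frac{L\Delta V}{T}\Big)^{2/3}\bigg)+O(1/T).
\]
For large $K$, the coefficient $V$ is of order $\zeta/M+\sigma_g/\sqrt{QM}$, where $\zeta\le G$ measures heterogeneity. The scheme is analog and uses no scheduling.

\item \emph{A converse for arbitrary protocols.} Even with identical clients, the rate $(KT)^{-1/2}+T^{-2/3}$ is optimal in high dimension up to one logarithm. The converse allows coding, scheduling, local steps, and unlimited downlink feedback.

\item \emph{The optimal diversity tradeoff.} A second converse, with exact gradients, shows that the term $\zeta/M$ is also necessary in large heterogeneous networks.
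\end{itemize}

Several ingredients come from earlier work. The predictor is the gradient shift of DIANA~\cite{DIANA} with a leak, the classical remedy for channel errors in predictive coding~\cite{Jayant}. Multi-round steps appear in~\cite{Huang} and time-varying gains in~\cite{COTAF}. The converses use hidden chains of directions as in~\cite{Carmon,Arjevani}, a valley with reversed flow outside it as in~\cite{Vavasis}, and the Fisher-information method of~\cite{BHO,BO}. The exponent $2/3$ also arises for oracles with smooth sample losses~\cite{STORM}, which we do not assume.

Section~II treats the physical layer. Section~III presents the algorithm and its guarantee, Section~IV gives the converse, and Section~V closes with open questions. Proofs are in the appendices. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Signed Aggregation over the Noncoherent Uplink}

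The model has dimension $d$, and each round provides $2Md$ resource elements. On element $l$, client $k$ sends $a_{k,l}\in\mathbb C$ and the server observes
\begin{equation}\label{eq:channel}
y_l=\sum_{k=1}^K h_{k,l}a_{k,l}+z_l,\qquad
h_{k,l}\sim\mathcal{CN}(0,\mu_k^2),\quad z_l\sim\mathcal{CN}(0,\sigma_z^2).
\end{equation}
Fading and noise are independent across clients, elements, and rounds, and no party knows their realizations. Every round must satisfy
\begin{equation}\label{eq:energy}
\frac1d\sum_{l=1}^{2Md}|a_{k,l}|^2\le E_k,\qquad k=1,\dots,K.
\end{equation}
Let $\rho>0$ and $\bar\rho$ be the smallest and largest of the SNRs $E_k\mu_k^2/\sigma_z^2$.

\subsection{The Paired-Energy Estimator}

Suppose client $k$ holds $x_k\in\R^d$. For each coordinate $j$, REED~\cite{REED} uses $M$ pairs of elements. On the two elements of each pair, the client sends energies $\eta\max\{\pm x_{k,j},0\}/(K\mu_k^2)$. The server forms
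\[
\hat x_j=\frac1{\eta M}\sum_{m=1}^M\big(|y_{j,m,+}|^2-|y_{j,m,-}|^2\big).
\]
We say that REED has \emph{range} $B>0$ if $\eta=K\sqrt d\,\rho\sigma_z^2/(MB)$. Define
\[
\omega_f=\frac2M,\qquad \omega_z=\frac{3M}{(K\rho)^2},\qquad \omega=\omega_f+\omega_z .
\]
The following is a convenient form of the moment law in~\cite[Prop.~2]{REED}.

\begin{proposition}[Error at a given range]\label{prop:reed}
For all inputs, $\E\hat x=\bar x:=\frac1K\sum_kx_k$ and
\[
\E\|\hat x-\bar x\|^2\le\frac{\omega_f}{K}\sum_{k=1}^K\|x_k\|^2+\omega_zB^2 .
\]
Client $k$ satisfies \eqref{eq:energy} whenever $\|x_k\|\le B$.
\end{proposition}
See Appendix~\ref{app:phy} for the proof.

The first term is fading self-noise. It depends on the individual inputs and does not vanish when their average does. Reducing the error therefore requires making every client's input small, and shrinking the range with it.

\subsection{What the Uplink Can Convey}

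In a \emph{blackboard protocol}, clients write bits one at a time on a public board. Shared randomness and the earlier bits determine who writes next and when writing stops. The string of written bits is the \emph{transcript}. Put
\[
\Lambda=\log\big(dM(3+\bar\rho)\big).
\]

\begin{proposition}[Simulation of one round]\label{prop:sim}
Let $d\ge KT$. There is a blackboard protocol in which each client uses only its own symbols and, for all symbols obeying \eqref{eq:energy}, the public output is within total variation $1/(20T)$ of $(y_l)_{l\le2Md}$. For each value of the shared randomness, it has at most $\exp(CMd\Lambda^3)$ transcripts.
\end{proposition}
This is also proved in Appendix~\ref{app:phy}. It is used only for the converse.

\section{Predictive REED and Convergence}

The objective is $F=\frac1K\sum_kf_k$. As in~\cite{REED}, each client may compute $Q$ stochastic gradients per round, and the downlink is error-free.

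Choose an integer $R$ with $16\omega\le R\le T/2$. Training consists of $P=\lfloor T/(2R)\rfloor$ epochs of $2R$ rounds. Set
\[
\alpha=2\sqrt{\omega/R}\le\tfrac12,\qquad \nu^2=\frac{8G^2\log(KT^2)}{QR}.
\]
Client $k$ stores a predictor $p_k^n$, and the server stores an estimate $\hat p^n$ of the average predictor. All parties track a scalar $A^n$. Initially $p_k^0=\hat p^0=0$ and $A^0=G$. Epoch $n=0,\dots,P-1$ has three steps.
\begin{enumerate}
\item In the first $R$ rounds, client $k$ averages $QR$ stochastic gradients at $w^n$ to obtain $g_k^n$. Its residual is $x_k^n=g_k^n-p_k^n$.
\item In each of the next $R$ rounds, the residuals are sent by REED with range $B^n=A^n+2\nu$. A client with $\|x_k^n\|>B^n$ stays silent. The server averages its $R$ estimates to obtain $\hat x^n$.
\item With $v^n=\hat p^n+\hat x^n$, the updates are
\begin{align*}
w^{n+1}&=w^n-v^n/(2L),&
A^{n+1}&=(1-\alpha)A^n+L\|w^{n+1}-w^n\|+\alpha^2G,\\
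p_k^{n+1}&=(1-\alpha^2)p_k^n+\alpha x_k^n,&
\hat p^{n+1}&=(1-\alpha^2)\hat p^n+\alpha\hat x^n .
\end{align*}
\end{enumerate}
Only the model is broadcast, since it determines $A^n$. The output $\hat w$ is uniform on $w^0,\dots,w^{P-1}$.

The predictor learns at rate $\alpha$ and forgets at rate $\alpha^2$. Without forgetting, the mismatch between $\hat p^n$ and the average client predictor would be a random walk. With it, the mismatch is no larger in mean square than one epoch's channel error, while only a fraction of about $\alpha$ of each local gradient stays in the residual.

\subsection{Assumptions}

We use the assumptions of~\cite{REED}. Here $g$ denotes a stochastic gradient of $f_k$ at $w$, and expectations are conditional on the past.
\begin{itemize}
\item[(A1)] Every $f_k$ is $L$-smooth, and $F(w^0)-\inf F\le\Delta$.
\item[(A2)] $\E g=\nabla f_k(w)$.
\item[(A3)] $\|g\|\le G$ almost surely.
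\item[(A4)] $\E\|g-\nabla f_k(w)\|^2\le\sigma_g^2$, and the noises of distinct clients are uncorrelated.
\item[(A5)] The uplink is \eqref{eq:channel}, with fading and noise independent of the sampling.
\end{itemize}
Let $\zeta\le G$ satisfy $\frac1K\sum_k\|\nabla f_k(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$. This adds no assumption, because (A2) and (A3) give $\|\nabla f_k\|\le G$, so $\zeta=G$ is admissible.

\subsection{Vector Aggregation Error}

The \emph{unconstrained run} is the algorithm with the silence rule removed. For a random sequence $b$, write $\|b\|_\star^2=\frac1P\sum_{n<P}\E\|b^n\|^2$, averaging also over $k$ when $b$ has a client index. Inside this norm, $\nabla F$ stands for the sequence $\nabla F(w^n)$. Define
\begin{equation}\label{eq:V}
V^2=\omega_f\Big(\omega\zeta^2+\frac{\sigma_g^2}{Q}\Big)
+\omega_zG^2\Big(\omega+\frac{8\log(KT^2)}{Q}\Big).
\end{equation}

\begin{lemma}[Gradient estimation error]\label{lem:error}
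In the unconstrained run,
\[
\|v-\nabla F\|_\star^2\le\frac{\sigma_g^2}{KQR}+\frac{32V^2}{R^2}+\frac{2\alpha G^2}{P}
+\frac12\|v\|_\star^2+\frac18\|\nabla F\|_\star^2 .
\]
\end{lemma}
Appendix~\ref{app:conv} contains the proofs for this section.

The main channel term decays as $R^{-2}$, whereas repetition alone gives $R^{-1}$. The last two terms are absorbed by descent.

\subsection{Aggregation Gain Under the Energy Constraint}

The range $B^n$ is computed without any report from the clients. It is nevertheless rarely exceeded.

\begin{lemma}[Feasibility]\label{lem:energy}
Predictive REED satisfies \eqref{eq:energy} in every round. It coincides with the unconstrained run with probability at least $1-1/T$.
\end{lemma}

\subsection{Nonconvex Convergence}

\begin{theorem}[Predictive REED]\label{thm:upper}
Under (A1)--(A5), for every integer $R$ with $16\omega\le R\le T/2$,
\[
\frac1P\sum_{n=0}^{P-1}\E\|\nabla F(w^n)\|^2\le
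\frac{5L\Delta+3\alpha G^2}{P}+\frac{2\sigma_g^2}{KQR}+\frac{37V^2}{R^2}+\frac{G^2}{T}.
\]
\end{theorem}

The model is constant within an epoch, so the left side is also the average over the rounds used, which is the criterion of~\cite{REED}. Optimizing $R$ gives the rate.

\begin{corollary}[Stationarity rate]\label{cor:rate}
Let $U=(1+\omega)L\Delta+G^2+\omega G^4/(L\Delta)$ and
\[
R=\bigg\lceil\max\bigg\{16\omega,\ \frac{16\omega G^4}{(L\Delta)^2},\
\sqrt{\frac{\sigma_g^2T}{KQL\Delta}},\ \Big(\frac{V^2T}{L\Delta}\Big)^{1/3}\bigg\}\bigg\rceil .
\]
If $R>T/2$, output $\hat w=w^0$. Then, for all $T\ge1$,
\begin{equation}\label{eq:rate}
\E\|\nabla F(\hat w)\|^2\le C\bigg[\sqrt{\frac{L\Delta\sigma_g^2}{KQT}}
+\Big(\frac{L\Delta V}{T}\Big)^{2/3}+\frac UT\bigg].
\end{equation}
For fixed $L,\Delta,G,\sigma_g,Q,M,\rho$, this is $O((KT)^{-1/2}+T^{-2/3})$, uniformly in $K$ and $d$.
\end{corollary}

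For comparison, the optimized bound of~\cite[Thm.~1]{REED} with equal chip weights has a leading term of order $\sqrt{L\Delta(\sigma_g^2/K+\omega G^2)/T}$. In \eqref{eq:rate}, the contribution $\omega G^2$ has left the leading term, and the sampling variance is further divided by $Q$. With exact gradients, the rate improves from $T^{-1/2}$ to $T^{-2/3}$.

\begin{remark}[Other fading laws]
The proof uses the channel only through Proposition~\ref{prop:reed} and independence across rounds. By the variance formula in~\cite[Remark~1]{REED}, it covers independent zero-mean proper fading with $\E|h_{k,l}|^4\le\bar\kappa\mu_k^4$, after setting $\omega_f=\max\{2,\bar\kappa\}/M$.
\end{remark}

\section{A Converse for Arbitrary Protocols}

A \emph{protocol} runs for $T$ rounds. In each round, the server broadcasts an arbitrary message, every client queries its stochastic-gradient oracle at $Q$ adaptively chosen points, and the clients send arbitrary symbols obeying \eqref{eq:energy}. Memory, computation, and shared randomness are unlimited. The server has no oracle and outputs $\hat w$ at the end. Let $\mathcal R$ be the infimum over protocols of the supremum of $\E\|\nabla F(\hat w)\|^2$ over objectives and oracles satisfying (A1)--(A4), with $w^0=0$ and heterogeneity at most $\zeta$.

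\begin{theorem}[Converse]\label{thm:lower}
Let $L\Delta\le G^2$, $\sigma_g\le G$, and $d\ge C(KQT)^2$. Then $\mathcal R\ge c\min\{L\Delta,\mathcal E\}$ in each of the following cases.
\begin{itemize}
\item[(a)] If $\sigma_g>0$, with
$\displaystyle\mathcal E=\sqrt{\frac{L\Delta\sigma_g^2}{KQT}}+\frac{L\Delta}{QT}$.
\item[(b)] If $\sigma_g^2T\ge CQM\Lambda^3L\Delta$, with
$\displaystyle\mathcal E=\frac1\Lambda\Big(\frac{L\Delta\sigma_g}{\sqrt{QM}\,T}\Big)^{2/3}$.
\item[(c)] If $\theta:=L\Delta/\zeta^2\le1$, $T\ge\max\{M\Lambda^3,\theta^{-2}\}$, and $K\ge C\Lambda^2(MT/\theta)^{2/3}$, with
$\displaystyle\mathcal E=\frac1{\Lambda^2}\Big(\frac{L\Delta\zeta}{MT}\Big)^{2/3}$.
\end{itemize}
The hard instances have identical clients in (a) and (b), and exact gradients in (c).
\end{theorem}
Appendix~\ref{app:lower} gives the proof.

Part (a) is the familiar statistical limit~\cite{Arjevani}. We include a proof because the oracle used there does not satisfy (A3). Parts (b) and (c) are caused by the channel.

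\begin{corollary}[Minimax rate]\label{cor:minimax}
Fix positive $L,\Delta,G,\sigma_g,Q,M,\rho,\bar\rho$. Let $d$ be at least $C(KQT)^2$ and at most a fixed polynomial in $KT$. Then, for all $K$ and $T$, with constants independent of them,
\[
\frac1{\sqrt{KT}}+\frac1{T^{2/3}\log(2KT)}\ \lesssim\ \mathcal R\ \lesssim\ \frac1{\sqrt{KT}}+\frac1{T^{2/3}} .
\]
\end{corollary}

\begin{remark}[Effect of chip diversity]
When $(K\rho)^2\ge M^3(G/\zeta)^2\log(KT^2)$ and $T\ge2$, \eqref{eq:V} gives $V\asymp\zeta/M+\sigma_g/\sqrt{QM}$. If the conditions of (b) and (c) also hold, the second term of \eqref{eq:rate} is therefore optimal in each of $L,\Delta,\zeta,\sigma_g,Q,M,T$, up to $\Lambda^2$. Diversity is worth more against heterogeneity than against sampling noise. This agrees qualitatively with the experiments of~\cite{REED}, where additional chips helped mainly on heterogeneous data.
\end{remark}

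\section{Conclusion}

A leaky predictor moves fading, receiver noise, and heterogeneity out of the leading term of the REED convergence bound. It costs one stored vector per party and replaces local steps by minibatch averaging. The resulting rate $(KT)^{-1/2}+T^{-2/3}$ is minimax up to a logarithm. The converse requires high dimension and independent fading across resource elements. The logarithmic gaps remain open, and we have not established the optimal dependence on $\zeta$ outside the regime of Theorem~\ref{thm:lower}(c).

\appendices

\section{Proofs for the Uplink}\label{app:phy}

Given the symbols, the samples $y_l$ are independent. Each has a uniform phase, and $|y_l|^2$ is exponential with mean $\sigma_z^2+\sum_k\mu_k^2|a_{k,l}|^2$, independently of the phase.

\subsection{Proof of Proposition~\ref{prop:reed}}

Let $S_{j,\pm}=\frac1K\sum_k\max\{\pm x_{k,j},0\}$. The received energies have means $\eta S_{j,\pm}+\sigma_z^2$, which gives unbiasedness, and their variances are the squares of these means. Put $X=\frac1K\sum_k\|x_k\|$ and $Z=\sqrt d\,\sigma_z^2/\eta=MB/(K\rho)$. The vector $(S_{j,+}+S_{j,-})_j$ has norm at most $X$, so
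\[
\E\|\hat x-\bar x\|^2=\frac1M\sum_{j,\pm}\Big(S_{j,\pm}+\frac{\sigma_z^2}\eta\Big)^2
\le\frac{X^2+2XZ+2Z^2}M\le\frac{2X^2+3Z^2}M .
\]
Now use $X^2\le\frac1K\sum_k\|x_k\|^2$. If $\|x_k\|\le B$, the left side of \eqref{eq:energy} equals $\eta M\|x_k\|_1/(dK\mu_k^2)\le\rho\sigma_z^2/\mu_k^2\le E_k$. \qed

\subsection{Proof of Proposition~\ref{prop:sim}}

We simulate each element separately, in the spirit of a Bernoulli factory~\cite{Keane}. Let $b_0=1$, $b_k=\mu_k^2|a_{k,l}|^2/\sigma_z^2$, and $\bar b=1+d\bar\rho$, so that $b_k\le\bar b$. The phase is drawn publicly. After scaling, it remains to generate an exponential variable with \emph{mean}
\[
p=\frac{\sum_{k=0}^Kb_k}{(K+1)\bar b}\ge\frac1{(K+1)\bar b}.
\]

\emph{Step 1: waiting times.} Draw a public uniform index $k\in\{0,\dots,K\}$ and let client $k$ write a Bernoulli$(b_k/\bar b)$ bit, using a public coin if $k=0$. The bit is $1$ with probability $p$. Repeat, giving each toss a public unit-exponential duration. The waiting times between ones are independent exponentials with \emph{rate} $p$.

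\emph{Step 2: a reference scale.} Fix an integer $J$. Average $J$ waiting times, and let $p_0$ be one quarter of the reciprocal of the average. By Chernoff's bound, $p_0/p\in[1/8,1/2]$ except with probability $2e^{-J/6}$. Condition on such a $p_0$.

\emph{Step 3: inversion.} Build a random walk from $0$ by comparing, at each step, a fresh waiting time with a public exponential of rate $p_0$. The step is $+1$ if the latter is smaller, which has probability $p_0/(p_0+p)\le1/3$, and is $-1$ otherwise. By the gambler's-ruin formula, the walk ever reaches $+1$ with probability $p_0/p$. Among independent such walks, let $i$ be the index of the first that does so. Output $p_0$ times the sum of $i$ public unit exponentials. Since $i$ is geometric with mean $p/p_0$, the output is exponential with mean $p$.

\emph{Step 4: truncation.} Use only $J$ walks of $J$ steps, and stop each waiting time after $n_0=\lceil J(K+1)\bar b\rceil$ tosses. Output zero if no walk succeeds. By Hoeffding's inequality, a walk first reaches $+1$ after step $J$ with probability at most $\sum_{j>J}e^{-j/18}\le18e^{-J/18}$. The total variation error is thus at most
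\[
2e^{-J/6}+(7/8)^J+18Je^{-J/18}+(J+J^2)e^{-J},
\]
which is below $1/(40MdT)$ for $J=\lceil C\Lambda\rceil$. The bits written for one element take at most $(n_0+1)^{J+J^2}\le e^{C\Lambda^3}$ values. Repeating for all $2Md$ elements proves the claim. \qed

\section{Convergence Proofs}\label{app:conv}

We work with the unconstrained run, in which all second moments are finite by induction on $n$. A bar denotes an average over clients. Put
\[
\xi_k^n=g_k^n-\nabla f_k(w^n),\qquad \delta_k^n=\nabla f_k(w^n)-p_k^n,\qquad
\varepsilon^n=\hat x^n-\bar x^n .
\]
Then $x_k^n=\delta_k^n+\xi_k^n$, $\|\delta_k^0\|\le G$, and
\[
\delta_k^{n+1}=(1-\alpha-\alpha^2)\delta_k^n+\nabla f_k(w^{n+1})-\nabla f_k(w^n)
+\alpha^2\nabla f_k(w^n)-\alpha\xi_k^n .
\]
Since $\alpha\le1/2$ and $L\|w^{n+1}-w^n\|=\|v^n\|/2$,
\begin{equation}\label{eq:delta}
\|\delta_k^{n+1}\|\le(1-\alpha)\|\delta_k^n\|+\tfrac12\|v^n\|
+\alpha^2\|\nabla f_k(w^n)\|+\alpha\|\xi_k^n\| .
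\end{equation}

\subsection{Proof of Lemma~\ref{lem:error}}

\emph{Step 1: predictor mismatch.} The mismatch $e^n=\hat p^n-\bar p^n$ satisfies $e^0=0$ and $e^{n+1}=(1-\alpha^2)e^n+\alpha\varepsilon^n$. The $\varepsilon^n$ are martingale differences, so
\[
\|e\|_\star^2\le\frac{\alpha^2}{1-(1-\alpha^2)^2}\|\varepsilon\|_\star^2\le\|\varepsilon\|_\star^2 .
\]
We have $v^n-\nabla F(w^n)=e^n+\bar\xi^n+\varepsilon^n$, and each of the last two terms has zero mean given those before it. With (A4), this gives
\begin{equation}\label{eq:split}
\|v-\nabla F\|_\star^2\le\frac{\sigma_g^2}{KQR}+2\|\varepsilon\|_\star^2 .
\end{equation}

\emph{Step 2: residuals and range.} If nonnegative sequences satisfy $b^0\le G$ and $b^{n+1}\le(1-\alpha)b^n+r^n$, Young's convolution inequality gives $\|b\|_\star\le G/\sqrt{\alpha P}+\|r\|_\star/\alpha$. Apply this to \eqref{eq:delta} and to the recursion for $A^n$. Using $\|\xi\|_\star^2\le\sigma_g^2/(QR)$ and $\frac1K\sum_k\|\nabla f_k\|^2\le\zeta^2+\|\nabla F\|^2$, we obtain
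\begin{align*}
\|x\|_\star&\le\frac G{\sqrt{\alpha P}}+\frac{\|v\|_\star}{2\alpha}
+\alpha\sqrt{\zeta^2+\|\nabla F\|_\star^2}+\frac{2\sigma_g}{\sqrt{QR}},\\
\|B\|_\star&\le\frac G{\sqrt{\alpha P}}+\frac{\|v\|_\star}{2\alpha}+\alpha G+2\nu .
\end{align*}

\emph{Step 3: channel error.} Proposition~\ref{prop:reed} and independence across rounds give $\|\varepsilon\|_\star^2\le(\omega_f\|x\|_\star^2+\omega_z\|B\|_\star^2)/R$. Squaring the two four-term bounds,
\[
2\|\varepsilon\|_\star^2\le\frac{8\omega}R\Big(\frac{G^2}{\alpha P}+\frac{\|v\|_\star^2}{4\alpha^2}
+\alpha^2\|\nabla F\|_\star^2\Big)
+\frac{8\alpha^2}R(\omega_f\zeta^2+\omega_zG^2)
+\frac{32}R\Big(\frac{\omega_f\sigma_g^2}{QR}+\omega_z\nu^2\Big).
\]
Here $8\omega/R=2\alpha^2$ and $2\alpha^4\le1/8$, and the last two terms sum to $32V^2/R^2$. Substitute into \eqref{eq:split}. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

The silence rule and Proposition~\ref{prop:reed} enforce \eqref{eq:energy}. For the second claim we use~\cite[Thm.~3.5]{Pinelis}: a sum of $m$ Hilbert-space martingale differences, each of norm at most $b$, has norm at least $r$ with probability at most $2e^{-r^2/(2mb^2)}$. Gradient noises have norm at most $2G$, so $\Pr(\|\xi_k^n\|>\nu)\le2/(KT^2)$. As $P\le T/2$, all $\|\xi_k^n\|$ are at most $\nu$ with probability at least $1-1/T$. On that event, \eqref{eq:delta} gives $\|\delta_k^n\|\le A^n+\nu$ by induction. Hence $\|x_k^n\|\le B^n$ for all $k$ and $n$, and the two runs agree. \qed

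\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}}

Smoothness and $2\ip gv=\|g\|^2+\|v\|^2-\|v-g\|^2$ give
\[
F(w^{n+1})\le F(w^n)-\frac1{4L}\Big(\|\nabla F(w^n)\|^2+\tfrac12\|v^n\|^2-\|v^n-\nabla F(w^n)\|^2\Big).
\]
Sum over $n$ and apply Lemma~\ref{lem:error}. The terms in $\|v\|_\star^2$ cancel, leaving
\[
\frac78\|\nabla F\|_\star^2\le\frac{4L\Delta+2\alpha G^2}P+\frac{\sigma_g^2}{KQR}+\frac{32V^2}{R^2}.
\]
By Lemma~\ref{lem:energy} and $\|\nabla F\|\le G$, passing to the actual run adds at most $G^2/T$. This proves the theorem.

For the corollary, the choice of $R$ ensures $\alpha G^2\le L\Delta/2$. If $R\le T/2$, then $P\ge T/(4R)$, and the first term of the theorem is at most $28L\Delta R/T$. Substituting $R$ gives \eqref{eq:rate}. If $R>T/2$, then $\|\nabla F(w^0)\|^2\le2L\Delta\le4L\Delta R/T$, which gives \eqref{eq:rate} again. Finally, with the other parameters fixed, $U=O(1)$ and $V^2=O(1+K^{-2}\log(2KT))$. Hence $(V/T)^{2/3}=O(T^{-2/3}+(KT)^{-1/2})$. \qed

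\section{Converse Proofs}\label{app:lower}

We hide $N$ directions that must be found one after another. Lemma~\ref{lem:estimate} bounds the time needed to find one, and Lemmas~\ref{lem:chain} and~\ref{lem:valley} embed them in objectives. Throughout, $2\le N\le4QT$ and $d\ge C(KQT)^2$. We use two standard facts about a uniform unit vector $u$ in $\R^m$, $m\ge3$.
\begin{itemize}
\item \emph{Cap bound}~\cite{Ball}. For a unit vector $e$ and $a\ge0$, $\Pr(\ip ue\ge a)\le e^{-ma^2/2}$.
\item \emph{Log-Sobolev inequality}~\cite{MW}. For a positive $C^1$ function $q$ on the sphere, with spherical gradient $\nabla q$,
\[
\E\Big[q\log\frac q{\E q}\Big]\le\frac1{2(m-1)}\E\frac{\|\nabla q\|^2}q .
\]
\end{itemize}

\subsection{Finding One Direction}

Let $u$ be uniform on the unit sphere of a known subspace of $\R^{d-1}$ of dimension at least $d/2+1$. Each client makes $m$ adaptive queries $x$ and receives $\mu_u(x)+\xi$, with fresh noise $\xi\sim\mathcal N(0,s^2I)$ and $s^2=S^2/d$. The queries are interleaved with a deterministic blackboard protocol having at most $e^{\mathcal H}$ transcripts. At the end, each client names at most $QT$ unit vectors, based on the transcript and its own answers. Assume that $u\mapsto\mu_u(x)$ is $C^1$ and that, for some $\mu_\circ$ not depending on $u$,
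\begin{equation}\label{eq:mean}
\|\mu_u(x)-\mu_\circ(x)\|\le C_0,\qquad
\partial_e\mu_u(x)=be+\mathsf De,\quad |b|\le C_0,\quad\|\mathsf D\|_F\le C_0N .
\end{equation}
Here $e$ is any tangent vector at $u$, and the scalar $b$ and matrix $\mathsf D$ may depend on $(u,x)$.

\begin{lemma}\label{lem:estimate}
For every $a\in(0,1)$ and $C_0\ge1$ there are $c_1,C>0$ with the following property. If $d\ge C(KQT)^2$ and
\begin{equation}\label{eq:budget}
m\min\{K,\,1+\mathcal H/d\}\le c_1S^2,
\end{equation}
then, with probability at least $3/4$, every named vector has inner product less than $a$ with $u$.
\end{lemma}

\begin{proof}
Put $\vartheta=a^2d/16$ and $\Sigma=mC_0^2/s^2$. Choose $c_1$ so that \eqref{eq:budget} implies $\Sigma\min\{K,1+\mathcal H/d\}\le\vartheta/40$. Say that a vector \emph{succeeds} if its inner product with $u$ is at least $a$. A unit vector independent of $u$ succeeds with probability at most $e^{-4\vartheta}$.

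\emph{Step 1: few samples.} Let $\mathcal L_k$ be the log-likelihood ratio of client $k$'s answers under $\mu_u$ against $\mu_\circ$. Each answer contributes $\ip\delta\xi/s^2+\|\delta\|^2/(2s^2)$ with $\|\delta\|\le C_0$. Therefore $\E e^{\mathcal L_k}\le e^\Sigma$ and $\E e^{\sum_k\mathcal L_k}\le e^{K\Sigma}$. Under $\mu_\circ$, all named vectors are independent of $u$. Splitting on $\sum_k\mathcal L_k>\vartheta$ bounds the success probability by $e^{K\Sigma-\vartheta}+KQTe^{-3\vartheta}$. This settles the case $K\Sigma\le\vartheta/40$. Assume from now on that $\Sigma(1+\mathcal H/d)\le\vartheta/40$.

\emph{Step 2: factorization.} For a transcript $\pi$, run client $k$ in isolation, reading the board from $\pi$. Let $\phi_{k,u}^\pi$ be the density of its answers $Z_k$. Let $\mathcal A_k^\pi$ be the event that the bits it would write agree with $\pi$, and let $q_k(\pi,u)$ be its probability. In the joint run, the transcript $\Pi$ and the answers have density $\prod_k\phi_{k,u}^\pi\mathbf 1_{\mathcal A_k^\pi}$. Thus $\Pi$ has law $q(\pi,u)=\prod_kq_k(\pi,u)$. The same holds if each client has its own parameter $u^{(k)}$, either on the sphere or equal to $\circ$. Hence
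\begin{equation}\label{eq:sumone}
\sum_\pi\prod_kq_k(\pi,u^{(k)})=1 .
\end{equation}
The densities are positive, so whether $q_k(\pi,\cdot)$ vanishes does not depend on the parameter. We discard transcripts for which it does. By \eqref{eq:mean} and dominated convergence, $q_k$ is $C^1$ and can be differentiated under the integral.

\emph{Step 3: information in the transcript.} In the isolated run, $\nabla_u\log q_k$ is the tangential part of $\E[X+Y\mid\mathcal A_k^\pi]$, where
\[
X=s^{-2}\sum_{i\le m}b_i\xi_i,\qquad Y=s^{-2}\sum_{i\le m}\mathsf D_i^{\top}\xi_i
\]
have predictable coefficients. For a unit vector $e$, we have $\E e^{\lambda\ip eX}\le e^{\lambda^2\Sigma/2}$. Jensen's inequality gives $\lambda\E[\ip eX\mid\mathcal A_k^\pi]\le\lambda^2\Sigma/2+\log(1/q_k)$. Optimizing over $\lambda$ and $e$,
\[
\|\E[X\mid\mathcal A_k^\pi]\|^2\le2\Sigma\log(1/q_k).
\]
By Step 2, $\E[Y\mid\mathcal A_k^\pi]$ equals $\E_u[Y\mid\Pi=\pi]$ in the joint run, where $\E_u\|Y\|^2\le\Sigma N^2$. Differentiating \eqref{eq:sumone} in $u^{(k)}$ and $u^{(l)}$ shows that $\E_u\ip{\nabla\log q_k}{\nabla\log q_l}=0$ for $k\ne l$. Consequently,
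\[
\E_u\|\nabla\log q(\Pi,u)\|^2\le4\Sigma\,\E_u\log\frac1{q(\Pi,u)}+2K\Sigma N^2
\le\Sigma(4\mathcal H+2d),
\]
where we used $KN^2\le d$. As in~\cite{Aras}, apply the log-Sobolev inequality to each $q(\pi,\cdot)$ and sum over $\pi$. This gives $I(u;\Pi)\le\Sigma(4\mathcal H+2d)/d\le\vartheta/10$.

\emph{Step 4: adding one client's answers.} Let $\bar q(\pi)$ be the average of $q(\pi,u)$ over $u$. Fix $k$. Consider the reference law in which $u$ is uniform and independent of $(\Pi,Z_k)$, and the latter has density $\bar q(\pi)\phi_{k,\circ}^\pi\mathbf 1_{\mathcal A_k^\pi}/q_k(\pi,\circ)$. Under this law, client $k$ succeeds with probability at most $QTe^{-4\vartheta}$. The log-density of the true law relative to it is $\imath+\mathcal L_k+\jmath_k$, where
\[
\imath=\log\frac{q(\Pi,u)}{\bar q(\Pi)},\qquad \jmath_k=\log\frac{q_k(\Pi,\circ)}{q_k(\Pi,u)} .
\]
Equation \eqref{eq:sumone} gives $\E e^{\jmath_k}=1$. Also $\E e^{-\imath}=1$, so $\E\max\{\imath,0\}\le I(u;\Pi)+1$. The variable $\imath$ is common to all clients. Splitting on whether any of the three terms exceeds $\vartheta$, some client succeeds with probability at most
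\[
\frac{I(u;\Pi)+1}\vartheta+K\big(e^{\Sigma-\vartheta}+e^{-\vartheta}+QTe^{-\vartheta}\big)\le\frac14 .\qedhere
\]
\end{proof}

\subsection{Two Families of Objectives}

Write points of $\R^d$ as $(t,x)$ with $x\in\R^{d-1}$. Given orthonormal $u_1,\dots,u_N\in\R^{d-1}$, let $y_j=\ip{u_j}x$. Let $x^{(n)}$ be the component of $x$ orthogonal to $u_1,\dots,u_n$. For a constant $a>0$, call $x$
\begin{itemize}
\item an \emph{$n$-hit} if $y_n>a\|x^{(n-1)}\|$;
\item \emph{$n$-safe} if it is not an $n$-hit and $y_j\le a\|x\|/\sqrt N$ for all $j>n$;
\item \emph{unfinished} if $y_N\le a\|x\|/\sqrt N$.
\end{itemize}
The next two lemmas hold for sufficiently small absolute constants $a,c_0\in(0,1)$ and a sufficiently large absolute $C_0\ge2$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\gamma=1-\chi$. For a radius $\varrho$, put $\chi_\varrho(x)=\chi(\|x\|^2/\varrho^2)$. Let $\Phi(x)$ equal $\|x\|^2/2$ for $\|x\|\le2\varrho$ and $2\varrho\|x\|-2\varrho^2$ otherwise. The function $\Phi$ is $1$-smooth.

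\begin{lemma}[Identical clients]\label{lem:chain}
There are functions $F_0,\dots,F_N$ of $x$, with $F_n$ determined by $u_1,\dots,u_n$, such that:
\begin{itemize}
\item[(i)] $F_N$ is $C_0$-smooth, $F_N(0)-\inf F_N\le C_0N$, and $\|\nabla F_N\|\le C_0\sqrt N$;
\item[(ii)] $\|\nabla F_N(x)\|\ge c_0$ if $x$ is unfinished;
\item[(iii)] $\nabla F_N(x)=\nabla F_n(x)$ if $x$ is $n$-safe;
\item[(iv)] for fixed $u_1,\dots,u_{n-1}$, condition \eqref{eq:mean} holds with $u=u_n$, $\mu_u=\nabla F_n$, and $\mu_\circ=\nabla F_{n-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Using a smooth switch of the kind in~\cite{Arjevani}, define
\[
H_n=-\sum_{i\le n}y_i\,\chi(16y_i^2)\,\chi\Big(3\sum_{j<i}\chi(4y_j-1)^2\Big).
\]
Near any point, only the summand of the first index with $y_i\le1/2$ can be nonzero. Where its last factor is nonzero, the inner sum is at most $1$, and so has bounded gradient and a bounded diagonal Hessian. Hence $|H_n|\le1$, and $1+\|\nabla H_n\|+\|\nabla^2H_n\|\le C_1$ for an absolute $C_1$. Set $\lambda=1/(16C_1)$, $\tau=\lambda/4$, $\gamma_j=\gamma(y_j/\tau)$, and $\Gamma(y)=\int_0^y\gamma(s/\tau)\,ds$. Define
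\[
r_n=x-\sum_{j\le n}\gamma_ju_j,\qquad
F_n=\Phi-\chi_\varrho\sum_{j\le n}\Gamma(y_j)+\lambda\,\chi\Big(\frac{\|r_n\|^2}{W^2}\Big)H_n .
\]
We call $\chi(\|r_n\|^2/W^2)$ the gate. The map $r_n$ is Lipschitz with an absolute constant, so we can fix an absolute $W\ge1$ that makes the gate $1$-Lipschitz. The gate has bounded Hessian because
\begin{equation}\label{eq:r}
\|r_n\|^2=\|x\|^2-\sum_{j\le n}\gamma_j(2y_j-\gamma_j),
\end{equation}
and each summand has bounded first and second derivatives in $y_j$. Take $\varrho=C_2\sqrt N$ with $C_2$ large. Since $\|r_n\|\ge\|x\|-\sqrt N$, the gate vanishes near every $x$ with $\|x\|\ge\varrho$.

(i) The sum $\sum_j\Gamma(y_j)$ lies in $[0,\sqrt N\|x\|]$, has gradient norm at most $\sqrt N$, and has bounded Hessian. The first two derivatives of $\chi_\varrho$ are $O(1/\varrho)$ and $O(1/\varrho^2)$. Thus the middle term of $F_N$ has bounded Hessian and gradient norm at most $C_3\sqrt N$, with $C_3$ independent of $C_2$. The last term has bounded gradient and Hessian. Finally, $F_N(0)=0$ and $F_N\ge-N/2-1$.

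(ii) If $\|x\|\ge\varrho$, then $\|\nabla F_N\|\ge\varrho-C_3\sqrt N\ge1$. Let $\|x\|<\varrho$, so that $y_N\le1/2$ for small $a$, and suppose $\|\nabla F_N\|<\lambda/2$. Since $\|\nabla F_N-r_N\|\le\lambda C_1=1/16$, we get $\|r_N\|<1/8$. The gate is then $1$ near $x$, and $|y_j-\gamma_j|<1/8$ for all $j$. Each $y_j$ therefore lies in $(-1/8,2\tau)$ or exceeds $7/8$. For the first $i$ with $y_i\le1/2$, it follows that $H_N=-y_i$ near $x$. Hence
\[
\ip{\nabla F_N}{u_i}=y_i-\gamma_i-\lambda<2\tau-\lambda=-\lambda/2,
\]
a contradiction.

(iii) If $\|x\|>2\varrho$, both functions equal $\Phi$ near $x$. Otherwise, for small $a$, we have $y_j<\tau$ for $j>n$, so the middle terms and the gates agree near $x$. If $y_n\le1/2$, then also $H_N=H_n$ near $x$. If $y_n>1/2$, then $\|r_n\|\ge\|x^{(n-1)}\|-1>1/(2a)-1\ge2W$, and both gates vanish near $x$.

(iv) The last terms of $F_n$ and $F_{n-1}$ have bounded gradients, as does $\chi_\varrho\Gamma(y_n)$. This gives the first condition in \eqref{eq:mean}. By \eqref{eq:r}, $F_n-\Phi=\psi(\|x\|^2,y_1,\dots,y_n)$ for a fixed smooth $\psi$, whose arguments we number from $0$. The function $\partial_n\psi$ and its first partial derivatives are bounded. The derivative of $\nabla F_n(x)$ with respect to $u_n$ in direction $e$ is
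\[
(\partial_n\psi)\,e+\ip ex\Big(2(\partial_0\partial_n\psi)\,x+\sum_{j\le n}(\partial_j\partial_n\psi)\,u_j\Big).
\]
It vanishes for $\|x\|>2\varrho$. Otherwise its rank-one part has Frobenius norm $O(N)$.
\end{proof}

In the second family, each client will hold only a noisy copy $v_i$ of $u_i$. For $v=(v_1,\dots,v_N)$, write $|v|=\max_i\|v_i\|$, and let $u=(u_1,\dots,u_N)$.

\begin{lemma}[Heterogeneous clients]\label{lem:valley}
There are functions $f_v(t,x)$, affine in $v$, such that:
\begin{itemize}
\item[(i)] the gradient norm and smoothness constant of $f_v$ are at most $C_0(N+|v|)$, and $f_v(0)-\inf f_v\le C_0N$ if $|v|\le2$;
\item[(ii)] $\|\nabla f_v(t,x)\|\ge c_0$ if $|v-u|\le c_0$ and $x$ is unfinished;
\item[(iii)] for each $n$, a function determined by $u_1,\dots,u_{n-1},v_1,\dots,v_n$ has the same gradient as $f_v$ whenever $x$ is $n$-safe.
\end{itemize}
\end{lemma}

\begin{proof}
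Choose the following smooth functions of $t$, with first and second derivatives bounded by absolute constants.
\begin{itemize}
\item A partition of unity $\varphi_1,\dots,\varphi_N$, with $\varphi_i$ supported in $[i-\frac23,i+\frac23]$, except that the supports of $\varphi_1$ and $\varphi_N$ extend to $-\infty$ and $+\infty$, respectively.
\item Functions $\beta_1,\dots,\beta_N$ with values in $[0,1]$, with $\beta_i=1$ on $[i-1,i]$ and support in $[i-\frac43,i+\frac13]$, except that $\beta_1=1$ on all of $(-\infty,1]$. Put $\beta_{N+1}=0$.
\item A nondecreasing $D$ that vanishes for $t\le0$, has slope $2$ on $[1,N+2]$, and is constant for $t\ge N+3$.
\end{itemize}
With the convention $y_0=2$, define
\begin{gather*}
\Omega=\sum_{i=1}^N\varphi_i(t)\gamma(y_i/2),\qquad
\Psi_v=5\sum_{i=1}^N\beta_i(t)\big[\gamma(y_{i-1})\ip{v_i}x+\gamma(y_i)y_{i-1}\big],\\
f_v=\Phi-\chi_\varrho\Psi_v+\kappa\Big[\sqrt{1+(t-N-1)^2}+D(t)(1-\chi_\varrho\Omega)\Big].
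\end{gather*}
Here $\varrho$ and then $\kappa$ are chosen as large absolute constants.

(i) At any $t$, each sum has at most two nonzero terms. Moreover $0\le D\le CN$, $0\le\Omega\le1$, and $\chi_\varrho$ is supported in a ball of constant radius. These facts give (i). They also give $\|\nabla f_v-\nabla f_u\|\le C|v-u|$, so it suffices to prove (ii) for $v=u$.

(ii) Suppose first that $\|x\|\ge\varrho$. At most five of the $y_j$ occur in $\Omega$ or $\Psi_u$ at the given $t$. Remove from $x$ its components along those that have $|y_j|\le4$, and normalize the remainder to a unit vector $e$. For $\varrho\ge18$, we have $\ip xe\ge\|x\|/2$. All factors $\gamma(\cdot)$ that occur have zero derivative along $e$. Thus $\partial_e\Phi\ge\varrho/2$, $\partial_e(\chi_\varrho\Omega)\le0$, and $|\partial_e(\chi_\varrho\Psi_u)|$ is bounded independently of $\varrho$. For large $\varrho$, we get $\partial_ef_u\ge1$.

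Now let $\|x\|<\varrho$, and suppose $\|\nabla_xf_u\|<c$ for a small absolute $c$. Since $D\ge0$ and $\gamma'\ge0$,
\[
-c<\ip{\nabla_xf_u}{u_j}\le y_j-5\big[\beta_j\gamma(y_{j-1})+\beta_{j+1}\gamma(y_{j+1})\big]
-5\gamma'(y_j)\big[\beta_jy_{j-1}+\beta_{j+1}y_{j+1}\big].
\]
The last term vanishes when $y_j<1$, so $y_j>-c$ for every $j$. Using this bound in the last term gives
\begin{equation}\label{eq:latch}
y_j\ge5\big[\beta_j\gamma(y_{j-1})+\beta_{j+1}\gamma(y_{j+1})\big]-\tfrac12 .
\end{equation}
If $t\le1$, then \eqref{eq:latch} gives $y_1>4$. If $t\in[i-1,i]$ with $2\le i\le N$, it shows that $y_{i-1}$ and $y_i$ are either both below $2$ or both above $4$. If $t\ge N$, then $y_N<1$ because $x$ is unfinished and $a$ is small. So either $t\le N$ and $\Omega=1$ near $(t,x)$, or $t\ge1$ and $\Omega=0$ near $(t,x)$. The $t$-derivative of the bracket in $f_u$ is at most $-1/2$ in the first case and at least $1/2$ in the second. Since $|\partial_t\Psi_u|\le C\varrho$, a large $\kappa$ gives $|\partial_tf_u|\ge1$.

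(iii) Replace $\gamma(y_j)$ and $\gamma(y_j/2)$ by zero for all $j\ge n$. The resulting function has the stated dependence. It equals $f_v$ near any point with $\|x\|>2\varrho$. It also does so near an $n$-safe point with $\|x\|\le2\varrho$, since there $y_j\le2a\varrho<1$ for all $j\ge n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a protocol and replace every uplink round by the simulation of Proposition~\ref{prop:sim}. On any instance, this changes the output law by at most $1/20$ in total variation. We may make the server's coins public, so its broadcasts and output become functions of the board and the shared randomness.

\emph{Step 1: random instances.} For an integer $1\le\ell\le QT$ and a noise level $S$, both chosen below, let
\[
N=\lceil2QT/\ell\rceil+1\le4QT/\ell .
\]
Draw $u_1,\dots,u_N$ as a uniformly random orthonormal family. All noise vectors are independent $\mathcal N(0,S^2I/d)$ vectors in $\R^{d-1}$.

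In \emph{family I}, every client has the objective $F_N$, and each gradient is returned with fresh noise. In \emph{family II}, client $k$ has exact gradients of $f_{v_k}$, where $v_{k,i}=u_i+\xi_{k,i}$. The average objective is then $f_{\bar v}$.

The \emph{stage-$n$ oracle} uses $F_n$ in family I and the function of Lemma~\ref{lem:valley}(iii) in family II. It agrees with the true oracle at $n$-safe points.

\emph{Step 2: a staged run.} Fix all coins of the simulated protocol. Divide time into slots, $Q$ per round, with one query per client in each slot. After round $T$, let the clients query $0$ and write nothing. Start a counter at $n=1$. In each slot, if some query is an $n$-hit, increase the counter by one. Then answer all queries of that slot with the oracle of the current stage. Stop if the counter reaches $N$.

Given that the counter equals $n$, the history depends on the directions only through $u_1,\dots,u_n$. Each later $u_j$ is thus conditionally uniform in their orthogonal complement. By the cap bound, except with probability $(KQT+1)Ne^{-a^2d/(4N)}\le1/20$, all queries in the first $QT$ slots and the output satisfy
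\[
y_j\le a\|x^{(n)}\|/\sqrt N\qquad\text{for all }j>n,
\]
where $n$ is the counter when the point is chosen. Such a query is $(n+1)$-safe, and it is $n$-safe unless it is an $n$-hit. On this event, if the counter stays below $N$ through slot $QT$, the staged run equals the true run and the output is unfinished.

\emph{Step 3: stages are long.} Call a stage \emph{short} if it ends after answering fewer than $\ell$ slots. Condition on the history at the start of stage $n$, including $u_i$ and, in family II, all $v_{k,i}$ with $i<n$. Continue for $\ell$ slots with the stage-$n$ oracle. The stage is short only if one of these queries is an $n$-hit.

This is the experiment of Lemma~\ref{lem:estimate}, with the normalized nonzero vectors $x^{(n-1)}$ as the named vectors. In family I, we have $m=\ell-1$, and Lemma~\ref{lem:chain}(iv) gives \eqref{eq:mean}. In family II, a client can compute all its answers from $v_{k,n}$, so we take $m=1$, $\mu_u=u_n$, and $\mu_\circ=0$. If $\ell=QR$ for an integer $R$, at most $R$ uplink rounds intervene, and
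\begin{equation}\label{eq:H}
1+\mathcal H/d\le CRM\Lambda^3 .
\end{equation}

Suppose \eqref{eq:budget} holds. Then each stage is short with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at most half of the stages $1,\dots,N-1$ are short. In that case the counter stays below $N$ for at least $\ell(N-1)/2\ge QT$ slots. These bounds hold for every value of the coins, and hence on average.

\emph{Step 4: bounded noise.} A noise vector has norm above $2S$ with probability at most $e^{-d/2}$, by the chi-square Chernoff bound. In family I, condition each noise vector on having norm at most $2S$. It remains centered, and the run changes by at most $KQTe^{-d/2}\le1/20$ in total variation. In family II, we have
\begin{equation}\label{eq:good}
|v_k|\le1+2S\ \text{ for all }k,\qquad |\bar v-u|\le2S/\sqrt K,
\end{equation}
except with probability $(K+1)Ne^{-d/2}\le1/20$.

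Collect the three errors of $1/20$ and average over instances. Whenever \eqref{eq:budget} holds, there is a fixed instance, with bounded noise in family I or satisfying \eqref{eq:good} in family II, on which the original protocol outputs an unfinished point with probability at least $1/4$. The same holds after any fixed rescaling of points and gradients, since rescaling maps protocols to protocols.

\emph{Step 5: parts (a) and (b).} Use family I with
\[
\epsilon^2=\frac{L\Delta}{4C_0^2N},\qquad S=\frac{\sigma_g}{4\epsilon},\qquad
f_k(t,x)=\frac{C_0\epsilon^2}L\,F_N\Big(\frac{Lx}{C_0\epsilon}\Big),
\]
and multiply the noise by $\epsilon$. The objective is $L$-smooth, has gap at most $\Delta$, and has gradient norm at most $G/2$. The noise has norm at most $\sigma_g/2\le G/2$. Thus (A1)--(A4) hold. Since $2QT/\ell\le N\le4QT/\ell$,
\[
S^2\ge\frac{\sigma_g^2QT}{L\Delta\,\ell},\qquad\text{and, if \eqref{eq:budget} holds,}\qquad
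\mathcal R\ge\frac{c_0^2\epsilon^2}4\ge\frac{cL\Delta\,\ell}{QT}.
\]
For (a), take
\[
\ell=\min\bigg\{QT,\ \bigg\lceil\sqrt{\frac{c_1\sigma_g^2QT}{2KL\Delta}}\,\bigg\rceil\bigg\}.
\]
Then $K(\ell-1)\le c_1S^2$, because $\ell(\ell-1)\le2(\ell-1)^2$. For (b), take $\ell=QR$ with
\[
R=\min\bigg\{T,\ \bigg\lfloor\Big(\frac{c\,\sigma_g^2T}{L\Delta QM\Lambda^3}\Big)^{1/3}\bigg\rfloor\bigg\}.
\]
The hypothesis gives $R\ge1$, and \eqref{eq:H} gives \eqref{eq:budget} for small $c$. Substituting these values of $\ell$ proves (a) and (b).

\emph{Step 6: part (c).} Use family II with $\ell=QR$ and
\[
S=C_4\Lambda(MT/\theta)^{1/3},\qquad
R=\min\big\{T,\lfloor c_2S^2/(M\Lambda^3)\rfloor\big\}.
\]
Here $c_2$ is small enough that \eqref{eq:H} implies \eqref{eq:budget}, and $C_4$ is then taken large. The conditions on $T$ give $R\ge1$ and $\theta S\ge4$. Hence
\[
N\le\frac{4T}R\le\max\Big\{4,\frac{8\theta S}{c_2C_4^3}\Big\}\le\theta S\le S .
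\]
By \eqref{eq:good}, $C_0(N+|v_k|)\le4C_0S$, and the condition on $K$ gives $|\bar v-u|\le c_0$. Set
\[
\epsilon=\frac\zeta{4C_0S},\qquad f_k(w)=\frac{\epsilon\zeta}L\,f_{v_k}\Big(\frac{Lw}\zeta\Big).
\]
Each $f_k$ is $L$-smooth with gradient norm at most $\zeta\le G$, which also bounds the heterogeneity. The gap of the average is at most $\zeta^2N/(4SL)\le\Delta$. Lemma~\ref{lem:valley}(ii) now gives
\[
\mathcal R\ge\frac{c_0^2\epsilon^2}4\ge\frac c{\Lambda^2}\Big(\frac{L\Delta\zeta}{MT}\Big)^{2/3}.
\]
This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound is Corollary~\ref{cor:rate}. For the lower bound, decrease $\Delta$ and $\sigma_g$ if necessary so that Theorem~\ref{thm:lower} applies; this only shrinks the class. We have $\Lambda=O(\log(2KT))$. Part (a) gives $\mathcal R\gtrsim(KT)^{-1/2}+1/T$. If the condition of (b) holds, then $\mathcal R\gtrsim T^{-2/3}/\Lambda$. If it fails, then $T=O(\Lambda^3)$, so $T^{-2/3}/\Lambda=O(1/T)$ and (a) suffices. \qed

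\end{document}
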